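\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,natbib,algorithm,algorithmic}
\usepackage[colorlinks,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\cond}{\operatorname{cond}}
\newcommand{\acond}{\overline{\operatorname{cond}}}
\newcommand{\norm}[1]{\left\|#1\right\|}

\title{Sharp Limits of Covariance Adaptation\\ on High-Dimensional Quadratics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ye and Zhang showed that the mirror natural evolution strategy (\texttt{MiNES}) learns a covariance matrix $\Sigma$ that removes the condition number from its convergence rate on quadratics, after a long burn-in.
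We ask how good $\Sigma$ can be after $k$ exact function values, under any adaptive randomized rule.
Let the $d\times d$ Hessian $H$ have its spectrum in $[\sigma,L]$, and put $\kappa=L/\sigma$ and $n=d(d+1)/2$.
For $\kappa\le n$ and success probability $1/2$, the best condition number of $\Sigma H$ that can be guaranteed is $\Theta(1+\kappa(1-k/n))$ for every $k\le n$.
The best average condition number, which determines the rate of the \texttt{MiNES} mean update, is $\Theta(1+\kappa(1-k/n)^{3/2})$.
Both laws hold for all $\kappa$ when the success probability is $1-d^{-4}$, $d$ is large and $k\le n-\log^2d$.
Thus, for $1\ll\kappa\ll n$, a constant-factor approximation of the Hessian costs $n(1-\Theta(\kappa^{-1}))$ values, while the condition-free rate costs $n(1-\Theta(\kappa^{-2/3}))$.
These counts take the affine part of the function as known; otherwise the upper bounds use $d+1$ further values.
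\end{abstract}

\section{Introduction}

Evolution strategies minimize a function by evaluating it at Gaussian samples.
Methods such as \texttt{CMA-ES} \citep{hansen} and \texttt{NES} \citep{wierstra} adapt the covariance matrix of these samples, so that it becomes a preconditioner for the search.
Their performance on ill-conditioned problems depends on how many evaluations this adaptation takes.

\citet{yezhang} made this mechanism rigorous for their algorithm \texttt{MiNES}.
Consider a quadratic on $\RR^d$ with Hessian $\sigma I\preceq H\preceq LI$, and let $\kappa=L/\sigma$.
Their Lemma~4 shows that the covariance $\Sigma$ is within a constant factor of $H^{-1}$ after a burn-in.
Their Theorem~8 shows that each later step contracts the expected optimality gap by $1-\frac1{3(d+2)}$.
The burn-in they prove grows like $d^4$ times a power of $\kappa$.
On the other hand, interpolation recovers $H$ exactly from $n=d(d+1)/2$ curvature measurements.
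A preconditioner needs only to be roughly right, so one may hope that a better covariance update could deliver one much earlier than interpolation.

We determine how much earlier.
Let $\eps=1-k/n$ be the fraction of the $n$ measurements that is saved by a rule making $k$ queries.
For $\kappa\le n$ and success probability $1/2$, we prove that the best possible guarantees are
\begin{equation}\label{eq:laws}
\frac{\lambda_{\max}(\Sigma H)}{\lambda_{\min}(\Sigma H)}\asymp1+\kappa\eps
\qquad\mbox{and}\qquad
\frac{\tr(\Sigma H)}{d\,\lambda_{\min}(\Sigma H)}\asymp1+\kappa\eps^{3/2}.
\end{equation}
The first ratio is the subject of Lemma~4 of \citet{yezhang}.
The second determines the contraction factor in their Theorem~8.
In the worst case, a rule that uses any fixed fraction below one of the $n$ measurements therefore gains only a constant factor over $\Sigma=I$.

\paragraph{More Related Literature.}
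\citet{ye2023} extends the analysis of \texttt{MiNES}, and \citet{glasmachers} prove convergence of the covariance for another evolution strategy.
The random update of \citet{leventhal}, studied further by \citet{stich}, learns $H$ at a linear rate and gives a constant condition number after $O(d^2\log(d\kappa))$ values.
None of these results guarantees a constant condition number within $n$ values.

The closest lower bounds use Wishart matrices.
\citet{braverman} show that linear regression needs $\Omega(d)$ matrix-vector products when $\kappa$ is of order $d^2$, by exploiting the small eigenvalues of a square Wishart matrix.
\citet{dorn} prove lower bounds for minimizing quadratics from adaptive exact values.
They use the fact that the posterior is the prior density restricted to an affine section.
Our lower bound uses both of these ideas.
For non-adaptive linear measurements, \citet{liwoodruff} show that even estimating an operator norm within a constant factor takes $\Omega(d^2)$ of them.
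Bounds that hold up to a constant factor in $k$ cannot give \eqref{eq:laws}, since all improvement beyond a constant factor takes place at $k=(1-o(1))n$.
For non-quadratic functions, \texttt{MiNES} minimizes the objective of Gaussian variational inference, for which \citet{park} prove a query lower bound nearly linear in $\kappa$.
To our knowledge, neither law in \eqref{eq:laws} was known, as an upper or as a lower bound.

\paragraph{Contribution.}
\begin{enumerate}
\item We prove the lower bounds in \eqref{eq:laws} for every adaptive randomized rule, even one that makes arbitrary linear measurements of $H$.
They hold at failure probability $1/2$ when $\kappa\le n$.
For all $\kappa$, they hold when $k\le n-3$ and the failure probability is a small multiple of $\eps^{3/2}$.
The exponent $3/2$ comes from a volume inequality for sections of the positive semidefinite cone.
\item We give an algorithm that attains both bounds for all $\kappa$ from exact function values, with failure probability exponentially small in $\sqrt{n-k}$.
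\item For $1\ll\kappa\ll n$, we find the shortest possible burn-in, including the order of its second term.
The condition-free rate can be reached before any rule can guarantee a constant-factor approximation of $H^{-1}$.
\end{enumerate}

\noindent\textbf{Organization.}
Section~\ref{sec:background} sets up the model.
Section~\ref{sec:lower} states the lower bound, and Section~\ref{sec:alg} describes the matching algorithm.
Section~\ref{sec:analysis} combines the two and returns to \texttt{MiNES}.
Section~\ref{sec:conclusion} lists what remains open.
The longer proofs are in the appendix.

\section{Background and Preliminaries}\label{sec:background}

Throughout, $d\ge2$ and $f$ is a quadratic with minimizer $\mu_*$ and Hessian $\sigma I\preceq H\preceq LI$.
The numbers $\sigma$ and $L$ are known.

\subsection{The Mean Update of \texttt{MiNES}}

With batch size one and step size $\eta_1$, \texttt{MiNES} moves its mean to
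\[
\mu^+=\mu-\eta_1\,\frac{f(\mu+\alpha\Sigma^{1/2}u)-f(\mu-\alpha\Sigma^{1/2}u)}{2\alpha}\,\Sigma^{1/2}u,\qquad u\sim N(0,I_d).
\]
Theorem~8 of \citet{yezhang} bounds the contraction factor
\[
\rho(\Sigma,\eta_1)=\sup_{\mu\ne\mu_*}\frac{\EE f(\mu^+)-f(\mu_*)}{f(\mu)-f(\mu_*)}.
\]
We measure a covariance $\Sigma\succ0$ by the condition number and the average condition number
\[
\cond(\Sigma H)=\frac{\lambda_{\max}(\Sigma H)}{\lambda_{\min}(\Sigma H)},\qquad
\acond(\Sigma H)=\frac{\tr(\Sigma H)}{d\,\lambda_{\min}(\Sigma H)}.
\]
The following standard calculation shows that $\rho$ is governed by the second of these.

\begin{lemma}\label{lem:rate}
With $\lambda$ ranging over the eigenvalues of $\Sigma H$,
\begin{equation}\label{eq:rho}
\rho(\Sigma,\eta_1)=\max_\lambda\left\{1-2\eta_1\lambda+\eta_1^2\lambda\left(\tr(\Sigma H)+2\lambda\right)\right\}.
\end{equation}
Consequently,
\[
1-\frac1{d\,\acond(\Sigma H)}\le\inf_{\eta_1}\rho(\Sigma,\eta_1)\le1-\frac1{3d\,\acond(\Sigma H)}.
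\]
\end{lemma}
\begin{proof}
Let $A=\Sigma^{1/2}H\Sigma^{1/2}$ and $g=\Sigma^{1/2}\nabla f(\mu)$.
Then $f(\mu)-f(\mu_*)=\frac12g^\top A^{-1}g$ and
\[
\EE f(\mu^+)-f(\mu)=-\eta_1\norm g^2+\frac{\eta_1^2}2\left(\norm g^2\tr A+2g^\top Ag\right).
\]
Diagonalizing $A$ gives \eqref{eq:rho}.
For the lower bound, take $\lambda=\lambda_{\min}(A)$ and minimize over $\eta_1$.
For the upper bound, take $\eta_1=1/(3\tr A)$.
\end{proof}

\subsection{Notions}

We write $\norm\cdot$ for the Euclidean norm and the spectral norm.
The letters $c$ and $C$ denote positive absolute constants that may change from line to line, and $\asymp$ means equality up to such constants.

\paragraph{Queries}
A \emph{query} at $v\in\RR^d$ returns $v^\top Hv$ exactly.
A \emph{rule} is a Borel measurable, adaptive and possibly randomized procedure that makes at most $k$ queries and outputs $\Sigma\succ0$.
We always write
\[
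n=d(d+1)/2,\qquad 0\le k\le n,\qquad\eps=1-k/n.
\]
If $f(0)$ and $\nabla f(0)$ are known, a query is the same as a function value.
Otherwise $k$ queries can be simulated with $k+d+1$ values.
To do so, evaluate $f(0)$ once, and evaluate $f(-v)$ as well as $f(v)$ whenever $v$ is outside the span of the earlier queries.
The covariance update of \texttt{MiNES} uses one query per sample, namely the second difference along $\Sigma^{1/2}u$.

\paragraph{Minimax Condition Numbers}
Let $\chi^*(k,\delta)$ be the infimum of all $\chi$ for which some rule satisfies
\[
\PP\left(\cond(\Sigma H)\le\chi\right)\ge1-\delta\qquad\mbox{for every }\sigma I\preceq H\preceq LI.
\]
Define $\bar\chi^*(k,\delta)$ in the same way from $\acond$.
Both lie in $[1,\kappa]$, and both equal $1$ at $k=n$.

\paragraph{Schur Complements}
For a subspace $K$, the Schur complement $S=H/K$ is the operator on $K^\perp$ with
\[
x^\top Sx=\min_{y\in K}\,(x+y)^\top H(x+y).
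\]
We use the following standard facts.
The inverse $S^{-1}$ is the compression of $H^{-1}$ to $K^\perp$, so $S$ inherits any spectral bounds on $H$.
For $K'\subset K^\perp$ we have $S/K'=H/(K\oplus K')$.
If $S$ is extended by zero on $K$, then $H-S$ is determined by the products $Hx$ with $x\in K$.
Finally, for $\hat S\succ0$ on $K^\perp$ and $K\ne\{0\}$, block elimination gives
\begin{equation}\label{eq:spec}
\operatorname{spec}\left((H-S+\hat S)^{-1}H\right)=\{\underbrace{1,\dots,1}_{\dim K}\}\cup\operatorname{spec}(\hat S^{-1}S).
\end{equation}

\section{Lower Bound for Covariance Adaptation}\label{sec:lower}

Our first result applies to every way of adapting the covariance.

\begin{theorem}\label{thm:lower}
There is an absolute constant $c>0$ with the following property.
Assume that either
\begin{enumerate}
\item[(i)] $\kappa\le n$ and $\delta\le1/2$, or
\item[(ii)] $k\le n-3$ and $\delta\le c\,\eps^{3/2}$.
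\end{enumerate}
Then
\[
\chi^*(k,\delta)\ge c\,(1+\kappa\eps)\qquad\mbox{and}\qquad\bar\chi^*(k,\delta)\ge c\,(1+\kappa\eps^{3/2}).
\]
This remains true if each query may return $\tr(MH)$ for an arbitrary symmetric matrix $M$.
\end{theorem}

\paragraph{Intuition Behind the Exponents}
Let $H-\sigma I$ be uniformly distributed among the positive semidefinite matrices of a given trace, of order $dL$.
A uniform point of an $r$-dimensional convex body lies at relative distance about $1/r$ from the boundary.
Here $r\approx n$ before the queries and $r\approx\eps n$ after them.
Comparing the two distances reveals a direction in which $H$ has at least about $\kappa\eps$ times less curvature than the answers suggest.
The rule does not know this direction.
An $r$-dimensional family of matrices involves at least $\sqrt r\approx d\sqrt\eps$ coordinates, so the rule has to enlarge $\Sigma$ in that many directions.
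This adds $d\sqrt\eps\cdot\kappa\eps$ to $\tr(\Sigma H)$.

The next theorem makes this picture precise.
Its constant does not depend on the size of the matrices or on the position of the section.

\begin{theorem}\label{thm:section}
Let $\mathcal A$ be an affine space of symmetric matrices of dimension $r\ge1$.
Assume that $\cC=\{X\in\mathcal A:X\succeq0\}$ is bounded and has positive $r$-dimensional volume, and let $W$ be uniform on $\cC$.
\begin{enumerate}
\item[(a)] If $W_0\in\cC$ and $0<t<1$, then $\PP(W\succeq tW_0)=(1-t)^r$.
\item[(b)] If $P\succ0$ and $\tr(P^{-1}X)\le R$ for all $X\in\cC$, then
\[
\PP(W\succeq P)\le\exp\left(-c_0\,r^{3/2}/R\right),
\]
where $c_0>0$ is an absolute constant.
\end{enumerate}
\end{theorem}

\begin{remark}
Part (a) is the usual scaling argument for convex bodies.
Applied to $\mathcal A=\{\tr X=d\}$ and $W_0=I$, it shows that the exponent $3/2$ in part (b) cannot be increased.
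\end{remark}

\section{Covariance Adaptation by Deflation}\label{sec:alg}

We now construct a rule that saves $m(m-1)/2$ of the $n$ queries and reaches the condition number $O(1+\kappa m^2/d^2)$.
We describe it in terms of products $Hx$, and then explain how to obtain these from queries.

\subsection{Algorithm Description}

The algorithm maintains a subspace $K$ on which $H$ is known, and works with $S=H/K$.
One product with $H$ gives one product with $S$.
To \emph{absorb} a subspace $K'\subset K^\perp$ means to compute these products on an orthonormal basis of $K'$, and then to replace $K$ by $K\oplus K'$.
By \eqref{eq:spec}, it suffices to end with a well-conditioned $S$ of dimension $m$.

We scale $H$ so that $L=1$, and count the eigenvalues of $S$ below a level $\theta>0$ by
\[
N_\theta(S)=\tr\left(\theta(S+\theta I)^{-1}\right).
\]
The algorithm makes progress both when this count is large and when it is small.
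Below, $C_1\ge1$ is an absolute integer constant, fixed in Lemma~\ref{lem:gauss}.

\paragraph{Many Small Eigenvalues}
If the count is large, the small eigenvalues average out on a random subspace.
We apply the following lemma to $A=\theta(S+\theta I)^{-1}$.

\begin{lemma}\label{lem:compress}
Let $0\prec A\preceq I$ and $\tr A\ge20C_1m$.
With probability at least $1-2e^{-m}$, the compression of $A$ to a uniformly random $m$-dimensional subspace has condition number at most $3/2$.
\end{lemma}

\paragraph{Few Small Eigenvalues}
If the count is small, a block Krylov space raises the bottom of the spectrum.

\begin{lemma}\label{lem:deflate}
Let $\ell I\preceq S\preceq I$ with $0<192\ell\le\theta\le1/2$.
Let $j\ge1$ and $b\ge C_1(2N_\theta(S)+j)$ be integers, and let $2q+1$ be the least odd integer that is at least $\theta^{-1/2}$.
Draw a standard Gaussian matrix $G$ with $b$ columns, and let $K'$ be spanned by the columns of $G,SG,\dots,S^qG$.
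Then $\dim K'\le3b\,\theta^{-1/2}$, and $S/K'\succeq16\ell I$ with probability at least $1-e^{-j}$.
\end{lemma}

\paragraph{Deciding Between the Two Cases}
Every vector that we multiply by $H$ is absorbed.
A test of $N_\theta(S)$ may therefore remove the small eigenvalues that it has just counted.
We prevent this by stopping the Lanczos process early.

\begin{lemma}\label{lem:test}
Let $0\prec S\preceq I$, $0<\theta\le1/2$ and $g\ne0$.
Let $T_i$ be the compression of $S$ to $K_i=\operatorname{span}(g,Sg,\dots,S^{i-1}g)$.
Stop at the first $i\ge1$ for which $N_\theta(T_i)\ge1$, or $i\ge\theta^{-1/2}$, or $SK_i\subset K_i$.
Put
\[
\hat N=4\theta\,g^\top(T_i+2\theta I)^{-1}g,\qquad\xi=\theta\,g^\top(S+\theta I)^{-1}g.
\]
Then
\[
\xi\le\hat N\le4\xi\qquad\mbox{and}\qquad N_\theta(S)-3\le N_\theta(S/K_i)\le N_\theta(S).
\]
\end{lemma}

Algorithm~\ref{alg:main} combines the three steps.
Its output $\Sigma$ is meant for $\cond$, and its output $\bar\Sigma$ for $\acond$.

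\begin{algorithm}[tb]
\caption{Covariance adaptation by deflation, for $\kappa^{-1}I\preceq H\preceq I$}\label{alg:main}
\begin{algorithmic}[1]
\STATE {\bf Input:} $\kappa$ and an integer $1\le m\le d/2$
\STATE Set $K=\{0\}$, $b_0=257C_1^2m$ and $\chi=\max\{384,\,800\kappa b_0^2/d^2\}$
\FOR{$t=0,1,2,\dots$}
\STATE Set $\ell_t=16^t/\kappa$, $\theta_t=\chi\ell_t/2$ and $j_t=2^tm$. If $\theta_t>1/2$, leave the loop \label{st:exit1}
\STATE Run the test of Lemma~\ref{lem:test} at level $\theta_t$ with a standard Gaussian $g\in K^\perp$, and absorb $K_i$
\STATE If $\hat N\ge120C_1j_t$, leave the loop \label{st:exit2}
\STATE Absorb the space $K'$ of Lemma~\ref{lem:deflate}, with level $\theta_t$ and $b=2^tb_0$
\ENDFOR
\STATE Draw a uniformly random $m$-dimensional subspace $U\subset K^\perp$, and absorb $K^\perp\cap U^\perp$ \label{st:compress}
\STATE Obtain $\tr S$ from the trace of $H$ on $U$
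\STATE {\bf Output:} $\Sigma=\left(H-S+\frac{\tr S}mI_U\right)^{-1}$ and $\bar\Sigma=\left(H-S+\frac{\tr S}{m\chi}I_U\right)^{-1}$
\end{algorithmic}
\end{algorithm}

\paragraph{From Products to Queries}
Algorithm~\ref{alg:main} is a \emph{product procedure} in the following sense.
It adaptively chooses orthonormal vectors $x_1,\dots,x_{d-m}$, receives each $Hx_i$, and finally receives the trace of $H$ on their orthogonal complement.
Such a procedure can be simulated without wasting a query.

\begin{lemma}\label{lem:simulate}
For every product procedure and every $\delta'>0$, there are a rule with $n-m(m-1)/2$ queries and a random symmetric matrix $Z$, independent of the procedure's coins, with the following property.
For every $\sigma I\preceq H\preceq LI$, the rule run on $H$ can be coupled with the procedure run on $\tilde H=H+Z$ so that, with probability at least $1-\delta'$, their outputs agree and $0.99\tilde H\preceq H\preceq1.01\tilde H$.
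\end{lemma}

\subsection{Relation to Existing Work}

The individual tools are classical.
Deflation is a standard way to precondition \citep{nicolaides}, and randomized block Krylov spaces are analyzed by \citet{musco}.
The estimate $\hat N$ is a Gauss quadrature \citep{golub}.
Randomized low-rank preconditioners \citep{gonen,frangella} remove a few large eigenvalues, so their guarantees depend on the decay of the spectrum.
Algorithm~\ref{alg:main} needs no such decay, because Lemma~\ref{lem:compress} takes over when deflation becomes expensive.
Lemma~\ref{lem:test} makes this choice possible, and the smooth count $N_\theta$ avoids the logarithmic factor usual in Krylov bounds.

\section{Query Complexity Analysis}\label{sec:analysis}

\subsection{Optimal Condition Numbers}

Algorithm~\ref{alg:main} gives the following guarantee.

\begin{theorem}\label{thm:upper}
Let $\kappa\ge1$, $0<\delta\le1/2$ and $\eps_\delta=\eps+\log^2(1/\delta)/n$.
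Then
\[
\chi^*(k,\delta)\le C\,(1+\kappa\eps_\delta)\qquad\mbox{and}\qquad\bar\chi^*(k,\delta)\le C\,(1+\kappa\eps_\delta^{3/2}).
\]
\end{theorem}

Together with Theorem~\ref{thm:lower}, it yields \eqref{eq:laws}.

\begin{corollary}\label{cor:law}
Assume that either $\kappa\le n$ and $\delta=1/2$, or else $d\ge C$, $k\le n-\log^2d$ and $\delta=d^{-4}$.
Then
\[
\chi^*(k,\delta)\asymp1+\kappa\left(1-\frac kn\right)\qquad\mbox{and}\qquad
\bar\chi^*(k,\delta)\asymp1+\kappa\left(1-\frac kn\right)^{3/2}.
\]
\end{corollary}
\begin{proof}
The case $k=n$ is trivial.
Otherwise $\eps_\delta\le17\eps$ under both assumptions.
Under the second one, $\eps^{3/2}\ge d^{-3}$, so condition (ii) of Theorem~\ref{thm:lower} holds for large $d$.
\end{proof}

\begin{remark}
By Lemma~\ref{lem:rate}, under the same assumptions, the best contraction factor that any covariance rule can guarantee for the \texttt{MiNES} mean update, with a tuned step size, is
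\[
1-\Theta\left(\frac1{d\,\left(1+\kappa(1-k/n)^{3/2}\right)}\right).
\]
This interpolates between the rate $1-\Theta(1/(d\kappa))$ of isotropic random search and the rate $1-\Theta(1/d)$ of \citet{yezhang}.
\end{remark}

\subsection{Optimal Burn-in}

Let $k_{\rm cond}$ be the least $k$ for which some rule achieves $\cond(\Sigma H)\le2$.
Let $k_{\rm rate}$ be the least $k$ for which some rule achieves $\inf_{\eta_1}\rho(\Sigma,\eta_1)\le1-\frac1{3(d+2)}$.
In both cases we ask for probability at least $1/2$ for every $\sigma I\preceq H\preceq LI$.

\begin{theorem}\label{thm:burnin}
For all $\kappa\ge1$, with $\kappa'=\min\{\kappa,n\}$,
\[
\left\lfloor\frac{cn}\kappa\right\rfloor\le n-k_{\rm cond}\le\frac{Cn}{\kappa'}
\qquad\mbox{and}\qquad
\left\lfloor\frac{cn}{\kappa^{2/3}}\right\rfloor\le n-k_{\rm rate}\le\frac{Cn}{(\kappa')^{2/3}}.
\]
The rule that saves $\lfloor cn/\kappa^{2/3}\rfloor$ queries works with the step size $\eta_1=\frac1{2(d+2)}$ of \citet{yezhang}.
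\end{theorem}

\begin{remark}
When $\kappa\ge n$, a factor-two approximation of the Hessian saves only $O(1)$ queries over exact recovery.
When $1\ll\kappa\le n$, the fast rate allows about $\kappa^{1/3}$ times more queries to be saved than the approximation does.
So an analysis that first approximates $H$ and then deduces the rate cannot give the optimal second term.
\end{remark}

\begin{remark}
These results concern the quality of the covariance, through a contraction factor that holds for every mean $\mu$.
They are not lower bounds for minimizing one quadratic from one starting point, which conjugate gradients can do with far fewer than $n$ values when $\kappa\ll n$ and the accuracy is moderate.
Also, Algorithm~\ref{alg:main} has large constants and relies on exact arithmetic.
Its role is to show that Theorem~\ref{thm:lower} is tight.
\end{remark}

\section{Conclusion}\label{sec:conclusion}

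For quadratics with $\kappa\le n$, we determined up to constant factors how well any rule can adapt a covariance matrix with a given number of exact values.
For large $\kappa$, the burn-in of \texttt{MiNES} can be shortened to about $d^2/2$ queries by changing the covariance update, and no further.
Two cases remain open.
For $\kappa>n$ and failure probability $1/2$, we have the lower bounds only with $\kappa$ replaced by $n$.
For $\kappa\eps\ll1$, we have not determined how fast $\chi^*-1$ tends to zero.

\appendix

\section{Proof of Theorem~\ref{thm:section}}

We first cover an order interval by sets of small spectral diameter.
The dyadic decomposition follows the usual treatment of entropy numbers of diagonal operators; see, for example, \citet{schutt}.

\begin{lemma}\label{lem:cover}
Let $W_0\succeq0$, $\tr W_0\le R$ and $r\ge1$.
The set $\{X:-W_0\preceq X\preceq W_0\}$ is a union of at most $e^{Cr}$ sets, each of diameter at most $CR/\sqrt r$ in the spectral norm.
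\end{lemma}
\begin{proof}
We may assume that $W_0$ is diagonal, with entries $w_1\ge\dots\ge w_d$.
Split the indices into the groups $I_a=\{i\le d:2^a\le i<2^{a+1}\}$ for $0\le a\le\log_2d$, and put $p_a=2^aw_{2^a}$.
Since the $w_i$ decrease, $\sum_ap_a\le2R$.
The Cauchy--Schwarz inequality then gives
\begin{equation}\label{eq:antidiag}
\sum_{a+b=j}\sqrt{p_ap_b}\le2R\qquad\mbox{for every }j\ge0.
\end{equation}
Each $X$ in the interval equals $W_0^{1/2}YW_0^{1/2}$ for some $\norm Y\le1$.
Hence its block $X_{ab}$ on $I_a\times I_b$, which has at most $2^{a+b}$ entries, satisfies
\[
\norm{X_{ab}}\le\sqrt{p_ap_b}\;2^{-(a+b)/2}.
\]

Choose the integer $J$ with $2^J\le r<2^{J+1}$, and set $\gamma_j=2R\cdot2^{-J/2}\,2^{-|j-J|/4}$.
Call the position $(a,b)$ \emph{large} if $\sqrt{p_ap_b}\,2^{-(a+b)/2}>\gamma_{a+b}$.
By \eqref{eq:antidiag}, no position with $a+b\ge J$ is large.
For $j=J-h$ with $h\ge1$, a large position with $a+b=j$ has $\sqrt{p_ap_b}>2R\,2^{-3h/4}$.
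So there are at most $2^{3h/4}$ such positions.

The block at such a position lies in a ball of radius $2R\,2^{-j/2}=2^{3h/4}\gamma_j$, in a normed space of dimension at most $2^{J-h}$.
By the volume bound, this ball has a $\gamma_j$-net with at most $(3\cdot2^{3h/4})^{2^{J-h}}$ points.
Classify $X$ by the nearest net point at every large position.
The logarithm of the number of classes is at most
\[
2^J\sum_{h\ge1}2^{-h/4}\log\left(3\cdot2^{3h/4}\right)\le Cr.
\]
If $X$ and $X'$ are in the same class, then $\norm{X_{ab}-X'_{ab}}\le2\gamma_{a+b}$ at every position, large or not.
The blocks with $a+b=j$ occupy disjoint rows and disjoint columns.
The matrix that they form therefore has norm equal to the largest of their norms.
Summing over $j$ gives $\norm{X-X'}\le2\sum_j\gamma_j\le CR/\sqrt r$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:section}]
For (a), a matrix $X\in\mathcal A$ satisfies $X\succeq tW_0$ exactly when $(X-tW_0)/(1-t)\in\cC$.
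These matrices form the set $tW_0+(1-t)\cC$, which has relative volume $(1-t)^r$.

For (b), apply the congruence by $P^{-1/2}$, so that $P=I$.
Let $V$ be the linear space parallel to $\mathcal A$, and let $B=\{X\in V:\norm X\le1\}$.
All volumes are $r$-dimensional.
We pass to a symmetric subset of $\cC$ by the averaging argument of \citet{stein}.
By Fubini's theorem and convexity,
\[
\int_\cC\vol\left(\cC\cap(2X-\cC)\right)dX=\int_\cC\vol\left(\tfrac12(Y+\cC)\right)dY=2^{-r}\vol(\cC)^2.
\]
So some $W_0\in\cC$ has $\vol(\cC\cap(2W_0-\cC))\ge2^{-r}\vol(\cC)$.
After translation by $-W_0$, this subset lies in $\{X\in V:-W_0\preceq X\preceq W_0\}$.
By Lemma~\ref{lem:cover}, it is covered by $e^{Cr}$ translates of $(CR/\sqrt r)B$.
Therefore, for an absolute constant $c_0>0$,
\[
\vol(B)^{1/r}\ge\frac{c_0\sqrt r}R\,\vol(\cC)^{1/r}.
\]
Let $\cC'=\{X\in\cC:X\succeq I\}$, which we may assume to be nonempty.
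Since $\cC'+B\subset\cC$, the Brunn--Minkowski inequality gives
\[
\vol(\cC')^{1/r}\le\vol(\cC)^{1/r}-\vol(B)^{1/r}\le e^{-c_0\sqrt r/R}\,\vol(\cC)^{1/r}.
\]
Raising this to the power $r$ proves (b).
\end{proof}

\section{Proof of Theorem~\ref{thm:lower}}

Let $\nu$ be the uniform distribution on $\{W\succeq0:\tr W=d\}$, a convex body of dimension $n-1$.

\begin{lemma}\label{lem:prior}
Let $B_t=\{\lambda_{\min}(W)<t\}$ for $t>0$.
Let $C_0\ge100$ and $p_0=e^{-d}\,\mathbf 1\{d>C_0\}$.
Then
\[
\nu(B_t)\le nt\qquad\mbox{and}\qquad\nu\left(\norm W>C_0\mid B_t\right)\le p_0.
\]
In particular, taking $t>1$ gives $\nu(\norm W>C_0)\le p_0$.
\end{lemma}
\begin{proof}
Theorem~\ref{thm:section}(a) with $W_0=I$ gives $\nu(B_t)=1-(1-t)^{n-1}$ for $t<1$, which proves the first claim.
Since $\norm W\le d$, we may assume that $d>C_0$ for the second.

Let $G$ be a standard Gaussian $d\times(d+1)$ matrix.
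The Wishart matrix $GG^\top$ has density proportional to $e^{-\tr X/2}$ on the cone, so $d\,GG^\top/\tr(GG^\top)$ has law $\nu$.
We have $\PP(\norm G>\sqrt d+\sqrt{d+1}+x)\le e^{-x^2/2}$ \citep{davidson}, so $\norm G\le5\sqrt d$ except with probability $e^{-2d}$.
By \eqref{eq:lm} below, $\tr(GG^\top)\ge d^2/2$ except with probability $e^{-d^2/16}$.
Hence $\nu(\norm W>50)\le e^{-2d}+e^{-d^2/16}\le e^{-d}/2$.

Write $W=\lambda I+(1-\lambda)W'$ with $\lambda=\lambda_{\min}(W)$.
These are polar coordinates about $I$ in a convex body, so $W'$ is independent of $\lambda$.
We always have $\norm W\le\norm{W'}$, because $\norm{W'}\ge1$.
On the event $\lambda\le1/2$, which has probability at least $1/2$, we also have $\norm{W'}\le2\norm W$.
Thus
\[
\nu\left(\norm W>C_0\mid B_t\right)\le\nu\left(\norm{W'}>100\right)\le2\,\nu\left(\norm W>50\right)\le e^{-d}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
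Let $c_1=\min\{1/3,c_0/16\}$.
Fix $C_0\ge100$ such that $e^{-x}\le c_1x^{-4}/72$ for all $x\ge C_0$, and put $c_2=c_1/(72C_0)$.
We treat both bounds together.
Let $a\in\{1,3/2\}$ and
\[
\chi=c_2\,\kappa\,\eps^a.
\]
A run is \emph{successful} if $\cond(\Sigma H)\le\chi$ in the case $a=1$, and if $\acond(\Sigma H)\le\chi$ in the case $a=3/2$.
We show that every rule fails with probability greater than $\delta$ on some $H$.
The theorem then follows with $c=c_2/2$, since both condition numbers are at least $1$.

If $\chi<1$, no run is successful.
So assume that $\chi\ge1$.
This forces $\kappa\ge2$, and under (i) it also forces $n-k\ge3$.
Since $\eps^a\ge d^{-3}$, the choice of $C_0$ gives $p_0\le c_2\eps^a\le0.01$.

\medskip\noindent\emph{Step 1: the posterior.}
Draw $W\sim\nu$ and take the Hessian $\sigma I+(L-\sigma)W/C_0$.
It lies in our class when $\norm W\le C_0$, and we call such $W$ \emph{admissible}.
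Both condition numbers are invariant under scaling, so we may write
\[
H=W+\beta I,\qquad\beta=\frac{C_0}{\kappa-1}\le\frac{2C_0}\kappa.
\]
Fix the coins of the rule.
After it has produced $\Sigma$, give it the further measurement $\tr(\Sigma H)$.
Whenever a measurement is constant on the affine space left by $\tr W=d$ and the earlier answers, replace it by the first matrix entry that is not constant there.
No information is lost in this way.

Given the earlier answers, each measurement is a fixed nonconstant affine function of $W$.
By Fubini's theorem and induction, the conditional law of $W$ given all answers is almost surely uniform on a section $\cC$ as in Theorem~\ref{thm:section}.
Its dimension is
\[
r=n-k-2\ge n\eps/3.
\]
Both $\Sigma$ and $\tr(\Sigma H)$ are constant on $\cC$.

\medskip\noindent\emph{Step 2: success keeps $W$ away from the boundary of $\cC$.}
Put
\[
t_0=\frac1{8\max\{n,\kappa\}},\qquad\omega=\frac{t_0\kappa}{3C_0}<1,\qquad t_1=\frac{C_0\omega}\chi=\frac{t_0}{3c_2\eps^a}.
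\]
Since $1+\beta/t_0\le1/\omega$, we have
\begin{equation}\label{eq:WH}
W\succeq t_0I\quad\Longrightarrow\quad W\succeq\omega H.
\end{equation}
Consider the event
\[
\cE=\{W\mbox{ is admissible, the run is successful, and }W\succeq t_0I\}\cup\{W\succeq t_1I\}.
\]
We claim that, whenever $\cC$ contains an admissible point,
\begin{equation}\label{eq:claim}
\nu(\cE\mid\mbox{answers})\le\exp\left(-c_1n\eps^a\omega/\chi\right)=e^{-24nt_0}.
\end{equation}

Let $a=1$.
Choose an admissible $W_0\in\cC$ that minimizes $\lambda_{\max}(\Sigma H_0)$, where $H_0=W_0+\beta I$.
If $W\in\cC$ is admissible and the run is successful, then
\[
H\succeq\frac{\lambda_{\max}(\Sigma H)}\chi\,\Sigma^{-1}\succeq\frac{\lambda_{\max}(\Sigma H_0)}\chi\,\Sigma^{-1}\succeq\frac{H_0}\chi\succeq\frac{W_0}\chi.
\]
Also $t_1I\succeq(\omega/\chi)W_0$.
By \eqref{eq:WH}, the event $\cE$ implies $W\succeq(\omega/\chi)W_0$.
Theorem~\ref{thm:section}(a) bounds the probability of this by $e^{-r\omega/\chi}$, which gives \eqref{eq:claim}.

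Let $a=3/2$.
Rescale $\Sigma$ so that $\tr(\Sigma H)=d\chi$ on $\cC$.
Success then means $H\succeq\Sigma^{-1}$.
Put $P=\omega(\Sigma+\chi I)^{-1}$.
We have $P\preceq\omega\Sigma^{-1}$ and $P\preceq t_1I$, so by \eqref{eq:WH} the event $\cE$ implies $W\succeq P$.
Moreover, $\tr(P^{-1}X)\le2d\chi/\omega$ for all $X\in\cC$.
Theorem~\ref{thm:section}(b) and the inequality $r^{3/2}/d\ge n\eps^{3/2}/8$ give \eqref{eq:claim}.

\medskip\noindent\emph{Step 3: the failure probability.}
The section contains an admissible point with probability at least $1-p_0\ge0.99$.
Since $24nt_0\le3$, inequality \eqref{eq:claim} and the concavity of $1-e^{-x}$ yield
\[
\nu(\cE^c)\ge0.99\left(1-e^{-24nt_0}\right)\ge7nt_0.
\]
Let $F$ be the event that $W$ is admissible and the run fails.
On $\cE^c$, the event $B_{t_1}$ holds, together with at least one of $F$, $B_{t_0}$ and $\{\norm W>C_0\}$.
Lemma~\ref{lem:prior} therefore gives $\nu(F\cap B_{t_1})\ge6nt_0-p_0\,\nu(B_{t_1})$, and so
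\[
\nu(F\mid B_{t_1})\ge\frac{6nt_0}{\min\{1,nt_1\}}-p_0=\max\left\{6nt_0,\,18c_2\eps^a\right\}-p_0.
\]
If $\kappa\le n$, then $6nt_0=3/4$ and the right side exceeds $1/2$.
For every $\kappa$, it is at least $17c_2\eps^{3/2}$.
Thus it exceeds $\delta$ under both (i) and (ii).
The distribution $\nu(\cdot\mid B_{t_1})$ does not depend on the coins.
Averaging over the coins, we find an admissible $W$ on which the rule fails with probability greater than $\delta$.
\end{proof}

\section{Proofs of Lemmas~\ref{lem:compress}--\ref{lem:simulate}}

We use two published inequalities.
Let $0\preceq A\preceq I$, and let $g$ be a standard Gaussian vector.
By Lemma~1 of \citet{laurent} and $\tr(A^2)\le\tr A$, each of the bounds
\begin{equation}\label{eq:lm}
-2\sqrt{x\tr A}\le g^\top Ag-\tr A\le2\sqrt{x\tr A}+2x
\end{equation}
fails with probability at most $e^{-x}$.
Next, let $y_1,\dots,y_b$ be independent $N(0,A)$ vectors, and let $\hat A=\frac1b\sum_iy_iy_i^\top$.
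For $x\ge1$, \citet{koltchinskii} show that, with probability at least $1-e^{-x}$,
\begin{equation}\label{eq:kl}
\|\hat A-A\|\le C\norm A\left(\sqrt{z}+z\right),\qquad z=\frac{\tr A/\norm A+x}b.
\end{equation}

\begin{lemma}\label{lem:gauss}
There is an absolute integer $C_1\ge1$ such that, for $0\preceq A\preceq I$ and every integer $j\ge1$, each of the following holds with probability at least $1-e^{-j}$.
\begin{enumerate}
\item[(a)] If $G$ is standard Gaussian with at most $j$ columns, then $\norm{G^\top AG-(\tr A)I}\le\frac1{20}\tr A+C_1j$.
\item[(b)] If $b\ge C_1(\tr A+j)$, then $\|\hat A-A\|\le1/8$.
\end{enumerate}
\end{lemma}
\begin{proof}
For (a), apply \eqref{eq:lm} with $x=4j$ to $g=Gv$, for every $v$ in a $1/4$-net of the unit sphere with at most $9^j$ points.
The total failure probability is at most $2\cdot9^je^{-4j}\le e^{-j}$.
The norm of a symmetric matrix is at most twice the largest absolute value of its quadratic form on the net.
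This gives the bound $8\sqrt{j\tr A}+16j\le\frac1{20}\tr A+336j$.
Part (b) follows from \eqref{eq:kl} with $x=j$, since $\norm A\le1$ and $\norm Az\le1/C_1$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:compress}]
Realize the subspace as the range of a standard Gaussian matrix $G$ with $m$ columns.
Apply Lemma~\ref{lem:gauss}(a) with $j=m$ to $A$ and to $I$, whose traces are both at least $20C_1m$.
Then $G^\top AG$ and $G^\top G$ both have condition number at most $11/9$.
The compression has condition number at most $(11/9)^2<3/2$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:deflate}]
Let $Q=2q+1$, so that $\theta^{-1/2}\le Q\le3\theta^{-1/2}$.
This gives the bound on $\dim K'$.
We use the Dirichlet kernel, written as a polynomial of degree $q$ in $\lambda=\sin^2\phi\in[0,1]$:
\[
p(\lambda)=\frac{\sin Q\phi}{Q\sin\phi}=\frac1Q\sum_{i=-q}^q\cos(2i\phi).
\]
The two expressions show that
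\[
p(\lambda)^2\le\min\left\{1,\frac\theta\lambda\right\}\le\frac{2\theta}{\lambda+\theta},
\qquad
1-p(\lambda)=\frac2Q\sum_{i=-q}^q\sin^2(i\phi)\le\frac{Q^2\lambda}6.
\]
Hence $(1-p^2)^2\le1-p^2\le2(1-p)\le3\lambda/\theta$.

Put $A=p(S)^2$, so that $0\preceq A\preceq I$ and $\tr A\le2N_\theta(S)$.
The columns of $p(S)G$ are independent $N(0,A)$ vectors in $K'$.
Their sample covariance $\hat A$ has its range in $K'$.
By Lemma~\ref{lem:gauss}(b), $\|\hat A-A\|\le1/8$ with probability at least $1-e^{-j}$.
On this event, for $x\perp K'$, $y\in K'$ and $v=x+y$,
\[
\norm x\le\|v-\hat Av\|\le\norm{(I-A)v}+\frac{\norm v}8
\le\left(\sqrt{\frac{3\ell}\theta}+\frac18\right)\sqrt{\frac{v^\top Sv}\ell}\le\frac14\sqrt{\frac{v^\top Sv}\ell}.
\]
Minimizing over $y$ gives $x^\top(S/K')x\ge16\ell\norm x^2$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:test}]
Write $T=T_i$ and $\pi(\lambda)=\det(T-\lambda I)$, a polynomial of degree $i$.
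For $z>0$, let $x_z=(T+zI)^{-1}g\in K_i$ and $r_z=g-(S+zI)x_z$.
Then $r_z$ is the unique vector in $g+(S+zI)K_i$ that is orthogonal to $K_i$.
The vector $\pi(S)g/\pi(-z)$ lies in this affine space, because $\lambda+z$ divides $\pi(\lambda)-\pi(-z)$.
It is orthogonal to $K_i$, because the projection of $\pi(S)g$ onto $K_i$ is $\pi(T)g=0$.
Thus $r_z=\pi(S)g/\pi(-z)$.
Expanding the square shows that the quadrature error is
\[
E(z):=g^\top(S+zI)^{-1}g-g^\top(T+zI)^{-1}g=r_z^\top(S+zI)^{-1}r_z\ge0.
\]
We claim that each of the three stopping conditions implies
\begin{equation}\label{eq:quad}
E(2\theta)\le\tfrac12\,g^\top(S+2\theta I)^{-1}g.
\end{equation}

If $SK_i\subset K_i$, then $r_z=0$.

Suppose that $i\ge\theta^{-1/2}$.
The number $E(2\theta)$ is the squared energy error after $i$ conjugate gradient steps for $(S+2\theta I)x=g$, started at zero.
For condition number at most $\kappa_0$, this error is at most $4\big(\frac{\sqrt{\kappa_0}-1}{\sqrt{\kappa_0}+1}\big)^{2i}$ times its initial value \citep{saad}.
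Here we can take $\kappa_0=1/\theta$, and the factor is at most $4e^{-4}<1/2$.

Suppose that $N_\theta(T)\ge1$.
With $\lambda$ ranging over the eigenvalues of $T$,
\[
\frac{\pi(-2\theta)}{\pi(-\theta)}=\prod_\lambda\left(1+\frac\theta{\lambda+\theta}\right)\ge1+N_\theta(T)\ge2.
\]
So $r_{2\theta}$ is a multiple of $r_\theta$ by a factor of at most $1/2$, and
\[
E(2\theta)\le\tfrac14E(\theta)\le\tfrac14\,g^\top(S+\theta I)^{-1}g\le\tfrac12\,g^\top(S+2\theta I)^{-1}g.
\]
This proves \eqref{eq:quad}, and hence
\[
\xi\le2\theta\,g^\top(S+2\theta I)^{-1}g\le\hat N\le4\theta\,g^\top(S+2\theta I)^{-1}g\le4\xi.
\]

It remains to compare the counts.
Since $(S/K_i)^{-1}$ is a compression of $S^{-1}$, interlacing gives $N_\theta(S/K_i)\le N_\theta(S)$.
Interlacing and the stopping rule also give $N_\theta(T_i)\le N_\theta(T_{i-1})+1\le2$, where $N_\theta(T_0)=0$.
Let $D$ be the compression of $S$ to $K_i^\perp$, so that $S/K_i\preceq D$.
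Because $SK_i\subset K_{i+1}$, the off-diagonal block of $S$ has rank at most one.
So $S-(T\oplus D)$ has at most one negative eigenvalue.
By Weyl's inequality, the $(h+1)$-th smallest eigenvalue of $S$ is at least the $h$-th smallest eigenvalue of $T\oplus D$.
Therefore
\[
N_\theta(S)\le1+N_\theta(T)+N_\theta(D)\le3+N_\theta(S/K_i).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:simulate}]
We let the procedure output $I$ if its answers make some step undefined, or make its output fail to be positive definite.
Let $\Pi_i$ be the projection onto the orthogonal complement of $x_1,\dots,x_{i-1}$.
By symmetry, only the part $\Pi_iHx_i$ of the $i$-th product is new.
Complete $x_i$ to an orthonormal basis of the range of $\Pi_i$.
For a small $h>0$, query $x_i$, and query $x_i+hw$ for each other basis vector $w$.
Since
\[
\frac{(x_i+hw)^\top H(x_i+hw)-x_i^\top Hx_i}{2h}=w^\top Hx_i+\frac h2\,w^\top Hw,
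\]
these $d-i+1$ queries give $\Pi_iHx_i$ with error at most $hL\sqrt d$.
The final trace is obtained exactly from $m$ queries.
The total is $n-m(m+1)/2+m=n-m(m-1)/2$.

We mask the finite difference errors with noise.
Let $Z=\tau\Gamma$, where $\Gamma$ is symmetric with density proportional to $e^{-\tr(\Gamma^2)/4}$.
In every orthonormal basis, its entries on and above the diagonal are independent centered Gaussians, with variance $2$ on the diagonal and $1$ above it.
Choose $\tau>0$ so small that $\norm Z\le\sigma/200$ with probability at least $1-\delta'/2$.
On this event, $0.99\tilde H\preceq H\preceq1.01\tilde H$.

Consider the procedure run on $\tilde H$.
By induction, given the coins and the first $i-1$ answers, $\Pi_i\Gamma\Pi_i$ has a law of the same form on the range of $\Pi_i$ (compare \citealp{simchowitz}).
So, given the past, the new part of the $i$-th answer has law $N(\Pi_iHx_i,\,\tau^2(\Pi_i+x_ix_i^\top))$.
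The last answer is the final trace of $H$ plus an independent $N(0,2m\tau^2)$ variable.

The rule adds fresh Gaussian noise with these covariances to its estimates, and passes the results to the procedure.
Given the same past, the two laws of each answer are within total variation distance $hL\sqrt d/\tau$.
The two transcripts are therefore within distance $hLd^{3/2}/\tau$, which is at most $\delta'/2$ for small $h$.
Neither $\tau$ nor $h$ depends on $H$.
\end{proof}

\section{Proof of Theorem~\ref{thm:upper}}

\begin{lemma}\label{lem:main}
Let $\kappa^{-1}I\preceq H\preceq I$ and $1\le m\le d/2$.
The loop of Algorithm~\ref{alg:main} absorbs at most $d/2$ dimensions.
With probability at least $1-6e^{-m}$, the Schur complement after line~\ref{st:compress} satisfies
\[
\cond(S)\le\chi\le C\left(1+\kappa m^2/d^2\right).
\]
\end{lemma}
\begin{proof}
In round $t$, the test absorbs at most $2\theta_t^{-1/2}$ dimensions, and the block Krylov step absorbs at most $3\cdot2^tb_0\theta_t^{-1/2}$.
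Since $\theta_t^{-1/2}=4^{-t}\sqrt{2\kappa/\chi}$, the total is at most $10b_0\sqrt{2\kappa/\chi}\le d/2$.
In particular, line~\ref{st:compress} is well defined.

We maintain the invariant $S\succeq\ell_tI$ at the start of round $t$.
It holds for $t=0$, and taking a Schur complement never destroys it.
Suppose that round $t$ reaches the test, and let $N=N_{\theta_t}(S)$ at that moment.
By Lemma~\ref{lem:gauss}(a), with conditional probability at least $1-e^{-j_t}$,
\[
|\xi-N|\le N/20+C_1j_t.
\]
Assume that this holds, and apply Lemma~\ref{lem:test}.
\begin{itemize}
\item If $\hat N<120C_1j_t$, then $\xi<120C_1j_t$, so $N<128C_1j_t$.
The count does not increase during the test.
We have $2^tb_0=257C_1^2j_t$ and $\theta_t\ge192\ell_t$, so Lemma~\ref{lem:deflate} applies with $j=j_t$.
It gives the invariant for round $t+1$, except with conditional probability $e^{-j_t}$.
\item If $\hat N\ge120C_1j_t$, then $\xi\ge30C_1j_t$, so $N\ge27C_1j_t$.
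After the test, $N_{\theta_t}(S)\ge N-3\ge20C_1m$.
\end{itemize}

If the loop is left at line~\ref{st:exit1}, then $\chi^{-1}I\preceq S\preceq I$, and line~\ref{st:compress} preserves these bounds.
If it is left at line~\ref{st:exit2}, put $A=\theta_t(S+\theta_tI)^{-1}$.
The invariant gives
\[
A\preceq\theta_tS^{-1}\preceq(1+\chi/2)A.
\]
Line~\ref{st:compress} replaces $S^{-1}$ by its compression to $U$.
By Lemma~\ref{lem:compress}, this compression has condition number at most $\frac32(1+\chi/2)\le\chi$, except with probability $2e^{-m}$.
The total failure probability is at most $2\sum_{t\ge0}e^{-2^tm}+2e^{-m}\le6e^{-m}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
On the event of Lemma~\ref{lem:main}, the number $\tr S/m$ lies between the extreme eigenvalues of $S$, and $S\succeq\frac{\tr S}{m\chi}I_U$.
By \eqref{eq:spec},
\begin{equation}\label{eq:output}
\cond(\Sigma H)\le\chi,\qquad
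\lambda_{\min}(\bar\Sigma H)=1,\qquad
\lambda_{\max}(\bar\Sigma H)\le m\chi,\qquad
\tr(\bar\Sigma H)=d-m+m\chi.
\end{equation}
Run Algorithm~\ref{alg:main} with the spectral bounds $\sigma/2$ and $2L$, and apply Lemma~\ref{lem:simulate} with $\delta'=e^{-m}$.
We obtain a rule with $n-m(m-1)/2$ queries.
With probability at least $1-7e^{-m}$, its outputs satisfy \eqref{eq:output} with $\tilde H$ in place of $H$.
Passing from $\tilde H$ to $H$ multiplies each eigenvalue by a factor in $[0.99,1.01]$.
Hence
\[
\cond(\Sigma H)\le C\left(1+\kappa\,\frac{m^2}{d^2}\right),\qquad
\acond(\bar\Sigma H)\le C\left(1+\kappa\,\frac{m^3}{d^3}\right).
\]
If $m>d/2$, the identity matrix satisfies the same two bounds with no queries.

Finally, take $m=\lceil\sqrt{2(n-k)}\rceil+\lceil\log(7/\delta)\rceil$.
Then $m(m-1)/2\ge n-k$, so at most $k$ queries are used.
Moreover, $7e^{-m}\le\delta$ and $m^2/d^2\le C\eps_\delta$.
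\end{proof}

\section{Proof of Theorem~\ref{thm:burnin}}

\begin{proof}[Proof of Theorem~\ref{thm:burnin}]
Our class contains all $\sigma I\preceq H\preceq\kappa'\sigma I$, and Theorem~\ref{thm:lower}(i) applies to this subclass.
A rule that achieves $\cond(\Sigma H)\le2$ therefore has $c\kappa'\eps\le2$.
By Lemma~\ref{lem:rate}, a rule that achieves the stated rate has $\acond(\Sigma H)\le3(d+2)/d\le6$, and so $c\kappa'\eps^{3/2}\le6$.
These are the two upper bounds on the savings.

We now construct the rules.
For the rate, take $m=\lfloor c_3d\kappa^{-1/3}\rfloor$ with a small absolute constant $c_3\le1/2$, and suppose that $m\ge3$.
Use the output $\bar\Sigma$ of the rule in the proof of Theorem~\ref{thm:upper}.
For small $c_3$ we have $m\chi\le C(c_3+c_3^3)d\le d/10$.
By \eqref{eq:output}, with probability at least $1-7e^{-3}>1/2$,
\[
\lambda_{\min}(\bar\Sigma H)\ge0.99,\qquad\tr(\bar\Sigma H)+2\lambda_{\max}(\bar\Sigma H)\le2d.
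\]
For $\eta_1=\frac1{2(d+2)}$, identity \eqref{eq:rho} gives $\rho\le1-0.99\eta_1\le1-\frac1{3(d+2)}$.
The rule saves $m(m-1)/2\ge cn\kappa^{-2/3}$ queries.
If $m<3$, then $\lfloor cn\kappa^{-2/3}\rfloor=0$ for small $c$.
In that case we recover $H$ with $n$ queries, and $\Sigma=H^{-1}$ gives $\rho=1-\frac3{4(d+2)}$ with the same step size.

For the condition number, take $m_1=\lfloor d/(2\sqrt\kappa)\rfloor$.
With this input and the spectral bounds $\sigma/2$ and $2L$, the parameter $\chi$ of Algorithm~\ref{alg:main} is at most an absolute constant $\chi_1$.
Put $m=\lfloor m_1/(20C_1\chi_1)\rfloor$.
If $m<3$, then $\lfloor cn/\kappa\rfloor=0$ for small $c$, and we again recover $H$ exactly.

Otherwise, run Algorithm~\ref{alg:main} with input $m_1$ through line~\ref{st:compress}.
Then repeat that line with dimension $m$, and output $\Sigma$ as before.
On the event of Lemma~\ref{lem:main}, before the repetition, the matrix $A=\lambda_{\min}(S)S^{-1}$ satisfies $A\preceq I$ and $\tr A\ge m_1/\chi_1\ge20C_1m$.
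By Lemma~\ref{lem:compress} and \eqref{eq:spec}, the final condition number is at most $3/2$, except with probability $2e^{-m}$.
Lemma~\ref{lem:simulate} with $\delta'=e^{-3}$ turns this procedure into a rule that achieves $\cond(\Sigma H)\le2$ with probability at least $1-9e^{-3}>1/2$.
It saves $m(m-1)/2\ge cn/\kappa$ queries.
\end{proof}

\end{document}
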